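# A Short Proof for Partitioning Random Graphs with General Degree Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan and Lanka proved that a partition planted in a sparse random graph with given expected degrees can be almost recovered in polynomial time, from the graph alone. We give a short, self-contained proof of their theorem. Its only probabilistic step is one union bound. The algorithm walks through the cube $[-1,1]^n$, freezing coordinates as it goes, and then takes a single vote among the neighbors of each vertex. The proof needs no spectral norm estimate, no deletion of atypical vertices, and no semidefinite programming. It also improves the number of misclassified vertices from $n\ln\overline w/\overline w^{0.98}$ to $O(n/\overline w)$, where $\overline w$ is the average vertex weight.

## 1 Introduction

The usual way to find a partition hidden in a random graph is to read it off the leading eigenvectors of a matrix. When the graph is sparse and its degrees vary widely, this is hard to justify, because small sets of atypical vertices create large eigenvalues of their own. Coja-Oghlan and Lanka [6] overcame this obstacle. They normalize the adjacency matrix by the observed degrees, delete the vertices of low degree, and bound the spectrum of the resulting matrix, whose entries are dependent. To do so they construct a core of well-behaved vertices and estimate the core and the remaining blocks separately.

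The purpose of this paper is to show that their theorem can be proved without controlling the spectrum. Let $A$ be the adjacency matrix. A union bound shows that $Ax$ is close to its expectation simultaneously for all $x\in[-1,1]^n$. It follows that *any* such $x$ reveals the partition through the signs of $Ax$, provided that the entries of $Ax$ sum to zero and $\|Ax\|_1$ is large. We find such an $x$ by a walk of at most $n$ moves, whose analysis rests on the fact that a convex function on a segment is largest at an endpoint.

Section 2 gives the model and the theorem, and Section 3 compares the argument with earlier ones. The whole proof is in Section 4, apart from a short deduction in Section 2.

## 2 The model and the main result

Let $V=\{1,\dots,n\}$ be split into classes $V_1,V_2$, and write $\psi(u)=i$ for $u\in V_i$. Fix a symmetric, invertible $2\times2$ matrix $\Phi=(\phi_{ij})$ with non-negative entries. Each vertex has a weight $w_u>0$. We put $w(T)=\sum_{u\in T}w_u$, $W=w(V)$ and $\overline w=W/n$. The numbers

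$$p_{uv}=\phi_{\psi(u),\psi(v)}\cdot\frac{w_uw_v}{W}\qquad(u,v\in V)\tag{1}$$

are assumed to be at most $1$. The random graph $G$ contains each edge $\{u,v\}$ independently with probability $p_{uv}$. The proof works whether or not loops are allowed; a loop contributes $1$ to the degree.

**Theorem 1 (Coja-Oghlan and Lanka [6]).** *There is a polynomial time algorithm $\mathcal A$, whose only input is a graph, with the following property. Given $\Phi$ and $\varepsilon,\delta>0$, there is a constant $C$ such that if*

1. $|V_1|,|V_2|\ge\delta n$,
2. $\varepsilon\overline w\le w_u\le n^{1-\varepsilon}$ *for all $u\in V$, and*
3. $\overline w\ge C$,

*then, with probability tending to $1$ uniformly as $n\to\infty$, the partition $V_1',V_2'$ returned by $\mathcal A(G)$ satisfies*

$$\min\{|V_1\triangle V_1'|+|V_2\triangle V_2'|,\ |V_1\triangle V_2'|+|V_2\triangle V_1'|\}\le n\ln\overline w/\overline w^{0.98}.$$

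In [6] the entries of $\Phi$ are treated as constants, and the dependence of $C$ on them is not displayed. This dependence is unavoidable, since multiplying $\Phi$ by a tiny number makes almost all vertices isolated.

It is no harder to prove a stronger statement, which makes no further assumption on individual weights.

**Theorem 2.** *There is a deterministic polynomial time algorithm $\mathcal A$, whose only input is a graph, with the following property. Given $\Phi$ and $\beta>0$, there are constants $C,K$ such that if $w(V_1),w(V_2)\ge\beta W$ and $n,\overline w\ge C$, then with probability at least $1-e^{-n}$ the partition $V_1',V_2'$ returned by $\mathcal A(G)$ satisfies*

$$\min\{w(V_1\triangle V_1'),\ w(V_2\triangle V_1')\}\le Kn.$$

*Proof of Theorem 1.* Assumptions 1–3 give $w(V_i)\ge\varepsilon\delta W$ and $n\ge\overline w\ge C$, so Theorem 2 applies with $\beta=\varepsilon\delta$. A set of weight at most $Kn$ has at most $Kn/(\varepsilon\overline w)$ elements. The minimum in Theorem 1 counts each misclassified vertex twice, so it is at most $2Kn/(\varepsilon\overline w)$. This is below $n\ln\overline w/\overline w^{0.98}$ if $C$ is large enough. □

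## 3 Related work

Theorem 1 is from [6]; see also the journal article [7]. Dasgupta, Hopcroft and McSherry [8] had earlier treated graphs with degrees at least polylogarithmic in $n$. Gulikers, Lelarge and Massoulié [12] analyze the normalized matrix of [6] when all expected degrees are at least of order $\log n$.

For bounded degrees, Le, Levina and Vershynin [14] prove spectral concentration using Grothendieck–Pietsch factorization and a recursive decomposition of the graph. Their bounds involve $\max_{u,v}np_{uv}$, which in Theorem 1 can be a power of $n$ even when $\overline w$ is bounded. The guarantee for the polynomial time method of Gao, Ma, Zhang and Zhou [10] also depends on the largest weight.

The closest arguments to ours are those of Guédon and Vershynin [11] and, for the present model, of Chen, Li and Xu [5]. From them we take the idea of testing $A-\mathbf EA$ only on bounded vectors. The proof in [5] uses Grothendieck's inequality, a semidefinite program with a tuning parameter, and an approximation algorithm for $k$-median. It does not yield Theorem 1: its density condition forces $\det\Phi>0$, and its relative error is of order $\overline w^{-1/2}$. Our Lemma 4 is the union bound of [5, 11], except that we keep track of the weight of the rows involved. This gives relative error $O(1/\overline w)$ directly. Ending with a vote among neighbors is a standard device; see Alon and Kahale [2] and [10].

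Our walk also has ancestors. Moving inside a cube and freezing the coordinates that reach $\pm1$ is the method of Beck and Fiala [4]. Subag [15] and Jekel, Sandhu and Shi [13] optimize spin glass energies by following directions obtained from a Hessian. Alon and Naor [3] approximately maximize bilinear forms over the cube by semidefinite programming, and Trevisan [16] treats quadratic forms by repeated eigenvector computations. Alon et al. [1] relate discrepancy to the spectrum outside a set of small volume, by means of Grothendieck's inequality.

None of these results is used below. What we add is the observation that a freezing walk for a single penalized quadratic form finds the required vector, for either sign of $\det\Phi$. The resulting algorithm differs from that of [6] and is slower, and we do not reprove the spectral estimates of that paper.

## 4 The algorithm and its analysis

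From here on the hypotheses of Theorem 2 are in force.

### 4.1 Notation and preliminaries

Let $A=(a_{uv})$ be the adjacency matrix of $G$, and let $P=(p_{uv})$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq V$, and $\mathbf 1=\mathbf 1_V$. Let $d=A\mathbf 1$ be the vector of degrees and $D=\sum_ud_u$. *The cube* is $[-1,1]^V$. A vector $x$ is *balanced* if $d^tx=0$, or equivalently $\mathbf 1^tAx=0$.

Define $m(x)\in\mathbb R^2$ by $m_j(x)=W^{-1}\sum_{v\in V_j}w_vx_v$. By (1),

$$(Px)_u=w_u\cdot(\Phi\,m(x))_{\psi(u)}.\tag{2}$$

As a substitute for $\|Ax\|_1$ we use the quadratic form

$$Q(x)=\sum_{u:\,d_u>0}\frac{(Ax)_u^2}{d_u}.$$

For $x$ in the cube we have $|(Ax)_u|\le d_u$. This bound and the Cauchy–Schwarz inequality give

$$Q(x)\le\|Ax\|_1\le\sqrt{D\cdot Q(x)}.\tag{3}$$

The analysis, but not the algorithm, uses the following constants. Let $\phi=\max_{i,j}\phi_{ij}$. Since $\Phi$ is invertible, there is $\sigma>0$ with $\|\Phi\xi\|_1\ge\sigma\|\xi\|_1$ for all $\xi\in\mathbb R^2$. Put

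$$\rho=\sigma\beta^2/4,\qquad k_0=\lfloor(2\phi/\rho)^2\rfloor+1,\qquad\gamma=\rho/(4k_0).$$

Choose $C\ge k_0$ so large that $6\sqrt{\phi/C+4/C^2}\le\min\{\gamma,\phi\}$.

### 4.2 The algorithm

Call a coordinate $u$ of $x$ *frozen* if $|x_u|=1$, and let

$$f_k(x)=Q(x)-\frac1k\sum_{u\in V}d_ux_u^2 .$$

**Algorithm 3.**
*Input:* a graph $G$ on $V$. *Output:* a partition $V_1',V_2'$.

1. For each $k=1,\dots,n$, start at $x=0$ and repeat the following move for as long as possible.

   > Find a balanced vector $y$ with $f_k(y)>0$ that vanishes on the frozen coordinates of $x$. The line $x+\mathbb Ry$ meets the cube in a segment. Replace $x$ by the endpoint with the larger value of $f_k$, breaking ties arbitrarily.

2. Among the $n$ final vectors, choose an $x$ that maximizes $\|Ax\|_1$.
3. Return $V_1'=\{u:(Ax)_u>0\}$ and $V_2'=V\setminus V_1'$.

A move keeps $x$ balanced and inside the cube. It leaves the frozen coordinates unchanged and freezes at least one more. Hence each walk stops after at most $n$ moves. Finding $y$ is a matter of Gaussian elimination, and Section 4.5 confirms that the running time is polynomial.

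The next lemma is all that we need to know about the random graph.

**Lemma 4.** *With probability at least $1-e^{-n}$, all $x$ in the cube and all $T\subseteq V$ satisfy*

$$\sum_{u\in T}|(Ax-Px)_u|\le6\sqrt{n\,(\phi\,w(T)+4n)}.\tag{4}$$

For $T=V$ the right-hand side equals $6W\sqrt{\phi/\overline w+4/\overline w^2}$. By the choice of $C$, (4) therefore implies

$$\|Ax-Px\|_1\le\min\{\gamma,\phi\}\cdot W\qquad\text{for all $x$ in the cube.}\tag{5}$$

**Lemma 5.** *If (5) holds, then the vector chosen in Step 2 satisfies $\|Ax\|_1\ge4\gamma W$.*

*Proof of Theorem 2.* Assume that the event of Lemma 4 occurs, and let $x$ be the vector chosen in Step 2. Put $\alpha=\Phi\,m(x)$ and $b_i=w(V_i)\alpha_i$. By (2), (5), Lemma 5 and the fact that $x$ is balanced,

$$|b_1|+|b_2|=\|Px\|_1\ge3\gamma W,\qquad |b_1+b_2|=|\mathbf 1^t(Px-Ax)|\le\gamma W.$$

Thus $b_1$ and $b_2$ have opposite signs, and both have absolute value at least $\gamma W$. After renaming the classes if necessary, $\alpha_1\ge\gamma$ and $\alpha_2\le-\gamma$.

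Let $T=V_1\triangle V_1'$. If $u\in T\cap V_1$, then $(Ax)_u\le0$ while $(Px)_u\ge\gamma w_u$. If $u\in T\cap V_2$, then $(Ax)_u>0$ while $(Px)_u\le-\gamma w_u$. Since (4) holds for all $x$ and $T$ at once, we obtain

$$\gamma\,w(T)\le6\sqrt{n\,(\phi\,w(T)+4n)}.$$

If $w(T)\ge n$, the right-hand side is at most $6\sqrt{(\phi+4)\,n\,w(T)}$. So in every case $w(T)\le Kn$, where $K=\max\{1,\,36(\phi+4)/\gamma^2\}$. □

### 4.3 Proof of Lemma 5: The walk

It suffices to prove the bound for the final vector $x$ of the walk with $k=k_0$. This walk is performed because $n\ge C\ge k_0$. Let $S$ be the set of frozen coordinates of $x$. We show that every frozen coordinate contributes to $\|Ax\|_1$, and that the walk cannot stop while $S$ has small weight.

In each move $f_k(y)>0$, so $f_k$ is convex along the segment. Its value at the better endpoint is therefore at least its value at the current point. Hence $f_k(x)\ge f_k(0)=0$, and (3) yields

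$$\|Ax\|_1\ge Q(x)\ge\frac1{k_0}\sum_{u\in S}d_u=\frac{\|A\mathbf 1_S\|_1}{k_0}.\tag{6}$$

Next, every $z$ in the cube satisfies

$$\|m(z)\|_1\ge\beta/2\quad\Longrightarrow\quad\|Az\|_1\ge\rho W.\tag{7}$$

Indeed, for such $z$ equation (2) gives $\|Pz\|_1\ge\beta W\|\Phi\,m(z)\|_1\ge2\rho W$, and by (5) we have $\|Az-Pz\|_1\le\gamma W\le\rho W$.

Suppose that $w(S)<\beta W/2$. Then $V_1\setminus S$ and $V_2\setminus S$ both have weight at least $\beta W/2$. Being balanced is one homogeneous linear condition, so there is a balanced vector

$$y=c_1\mathbf 1_{V_1\setminus S}+c_2\mathbf 1_{V_2\setminus S}\qquad\text{with }\max\{|c_1|,|c_2|\}=1.$$

It has $\|m(y)\|_1\ge\beta/2$, so $\|Ay\|_1\ge\rho W$ by (7). In particular $D>0$. Also, (5) gives $D=\|A\mathbf 1\|_1\le\|P\mathbf 1\|_1+\phi W\le2\phi W$. By (3) and the choice of $k_0$,

$$f_k(y)\ge\frac{\rho^2W^2}{D}-\frac D{k_0}\ge\Big(\frac{\rho^2}{2\phi}-\frac{2\phi}{k_0}\Big)W>0.$$

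So another move was possible, a contradiction.

Therefore $\|m(\mathbf 1_S)\|_1=w(S)/W\ge\beta/2$. Now (6) and (7) give $\|Ax\|_1\ge\rho W/k_0=4\gamma W$. □

### 4.4 Proof of Lemma 4: The union bound

The left-hand side of (4) is convex in $x$, so it suffices to consider $x\in\{\pm1\}^V$. It equals the maximum of $z^t(A-P)x$ over all $z\in\{0,\pm1\}^V$ with support $T$. Fix one of the $6^n$ pairs $(x,z)$, let $T$ be the support of $z$, and put

$$s=\sqrt{n\,(\phi\,w(T)+4n)},\qquad\theta=n/s\le1/2.$$

The diagonal contributes at most $n\le s$ to $z^t(A-P)x$. The rest is a sum of independent terms with mean zero,

$$X=\sum_{u<v}c_{uv}(a_{uv}-p_{uv}),\qquad c_{uv}=z_ux_v+z_vx_u.$$

Since $c_{uv}^2\le2(z_u^2+z_v^2)$ and $\sum_vp_{uv}\le\phi w_u$, we have

$$\sum_{u<v}c_{uv}^2\,p_{uv}\le2\phi\,w(T)\le2s^2/n.$$

Each term of $\theta X$ lies in $[-1,1]$, where $e^t\le1+t+t^2$. As $a_{uv}$ has variance at most $p_{uv}$, it follows that

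$$\mathbf E\,e^{\theta X}\le\prod_{u<v}\big(1+\theta^2c_{uv}^2p_{uv}\big)\le\exp(2\theta^2s^2/n)=e^{2n}.$$

By Markov's inequality, $\mathbf{Pr}[X\ge5s]\le e^{2n-5\theta s}=e^{-3n}$. So the probability that some pair has $z^t(A-P)x>6s$ is at most $6^ne^{-3n}\le e^{-n}$. □

### 4.5 The running time

Step 1 searches for a direction $O(n^2)$ times. We check that exact rational arithmetic suffices.

Compute a basis of the space of balanced vectors that vanish on the current frozen set $S$. Let $M$ be the symmetric matrix of $f_k$ in this basis. Its entries are rationals of polynomial length that depend only on $G$, $k$ and $S$. We look for $\xi$ with $\xi^tM\xi>0$ by completing squares:

- If $M$ is zero or empty, there is no such $\xi$.
- If some $M_{ii}>0$, take the unit vector $e_i$.
- If the diagonal vanishes and some $M_{ij}\ne0$, one of $e_i\pm e_j$ works.
- Otherwise some $M_{ii}<0$. As a function of $\xi_i$, the form is largest when $(M\xi)_i=0$. Use this equation to eliminate $\xi_i$, and recurse.

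This is Gaussian elimination. The intermediate entries are ratios of minors of $M$, so it takes polynomial time [9]. After clearing denominators, $y$ is an integer vector whose length is bounded by a fixed polynomial in $n$, independently of $x$.

A move replaces $x$ by $x+ty$, where $t=(\pm1-x_v)/y_v$ for some $v$. This multiplies the common denominator of the entries of $x$ by at most $|y_v|$. A walk has at most $n$ moves and stays in the cube, so all numbers keep polynomial length. Hence Algorithm 3 runs in polynomial time on every graph. □
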